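# How Much Must-Link Feedback Can a Constrained Clustering Accept?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental constrained clustering stays tractable if the graph of cannot-link constraints has small degree or is inductive. Even then, existing methods pass over must-link feedback between constrained points. We ask how much of this feedback can always be accepted. The feedback is any weighted set of pairs that are not cannot-linked, and points may be moved freely. If the graph has maximum degree $\Delta$ and there are more than $\Delta$ clusters, the worst case fraction is exactly $1/(\Delta+1)$, and a greedy algorithm attains it. For $\Delta\ge2$, a clique on $\Delta+1$ nodes is the only obstacle to a uniformly larger fraction. If the graph is only $q$-inductive and there are $q+1+s$ clusters, the worst case fraction is $\min(s,q+1)/(q+1)^2$ up to absolute constant factors. Two conditions that serve equally well for feasibility thus differ sharply in the feedback they allow.

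**Categories and Subject Descriptors:** H.2.8 [Information Systems]: Data mining; G.2.2 [Discrete Mathematics]: Graph theory.

**General Terms:** Algorithms, Theory

**Keywords:** Clustering, Constraints, Graph coloring

## 1. INTRODUCTION AND MOTIVATION

Must-link (ML) and cannot-link (CL) constraints let a user say that two points belong together or apart [11]. Davidson, Ester and Ravi [5] studied such constraints as feedback on an existing clustering. They showed that adding a single constraint is intractable in general, and they proposed two restrictions on the constraint graph. With $k$ clusters, the *degree condition* requires maximum degree less than $k$. The *inductiveness condition* requires the graph to be $q$-inductive for some $q<k$. Either one ensures that a greedy assignment is feasible. Their update algorithm nevertheless passes over every ML constraint between two constrained points in different clusters.

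Some ML constraints must be refused, because they can conflict with one another through the CL constraints. A user would want to know how many. A natural benchmark is to assign points to the $k$ clusters independently at random. This satisfies a $1/k$ fraction of the ML constraints on average, but it also violates CL constraints. Choosing uniformly among the *feasible* clusterings can do worse. For example, the ends of a path with three edges agree in only a quarter of its 3-colorings. We show that under the degree condition the benchmark can always be met with no CL constraint violated.

Related questions appear in graph coloring. Dvořák and Sereni [7] considered weighted equality requests for 3-colorings of triangle-free planar graphs. Dvořák, Norin and Postle [6] considered requests that a single node receive a given color. Cambie, Cames van Batenburg, Davies and Kang [3, Theorem 7] proved that lists of size $\Delta+1$ admit a random proper coloring in which each node is uniform on its list. Our main theorem extends their result from single nodes to sets of nodes. In compilers, ML constraints appear as affinities in register coalescing, whose complexity is studied in [2].

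The closest bounds that we know for pairs are implicit in work on the product dimension of graphs [1, 8, 4]. In particular, Chandran, Mathew, Rajendraprasad and Sharma [4] color a $q$-inductive graph at random, using a constant multiple of $q$ colors, so that each non-adjacent pair agrees with probability $\Omega(1/q)$. For graphs of maximum degree $\Delta$, this loses a constant factor in both the number of colors and the probability. For inductive graphs, it does not cover values of $k$ close to $q$.

**Contributions of this paper.** Section 2 defines the problem, and Section 3 gives worst case limits. Section 4 proves the following guarantees for ML constraints between nodes that are not cannot-linked.

(a) With $\Delta+1$ clusters, one can sample a feasible clustering that satisfies each $\mathrm{ML}(x,y)$ with probability at least $1/(1+\max(\deg x,\deg y))$. This is tight for every disjoint union of cliques.

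(b) If $\Delta\ge2$ and there is no clique on $\Delta+1$ nodes, the fraction $1/(\Delta+1)$ can be exceeded by an amount that depends only on $\Delta$.

(c) For $q$-inductive graphs we match the limits of Section 3 up to an absolute constant factor, for every $k>q$. The worst case fraction is $0$ when $k=q+1$. It is $\Theta(1/k^2)$ when $k=q+2$, the smallest value allowed in the experiments of [5].

Section 5 gives a deterministic algorithm for (a). For fixed $\Delta$, its running time is nearly linear.

## 2. PROBLEM DEFINITIONS

**Assumptions.** As in [5], the existing constraints are represented by a *constraint graph* $G(V,E)$ with $n$ nodes. Each node is a set of points that are already must-linked, and each edge is a CL constraint. These constraints must remain satisfied. Clusters may be empty, so a feasible $k$-clustering is a proper coloring $c:V\to[k]=\{1,\dots,k\}$. We use "color" and "cluster" interchangeably. We do not limit how many points move, nor require an objective function to improve.

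A *request* is a new ML constraint between two distinct non-adjacent nodes. Any other ML constraint is redundant or an obvious contradiction. We assume that $G$ is not complete, so that requests exist. A coloring *accepts* the request $xy$ if $c(x)=c(y)$.

PROBLEM 2.1. ***Accepting Must-Link Feedback.*** *Given $G$, $k$, and requests with weights $w_{xy}\ge0$, find a proper $k$-coloring of $G$ that accepts a large fraction of the total weight.*

DEFINITION 2.1. *The **acceptance ratio** $\rho_k(G)$ is the largest $\rho$ such that, for every weighted set of requests, some proper $k$-coloring accepts at least a $\rho$ fraction of the weight.*

The ratio is non-decreasing in $k$. If a random proper $k$-coloring accepts every request with probability at least $\rho$, then $\rho_k(G)\ge\rho$ by averaging.

DEFINITION 2.2. *For $q\ge1$, a graph is **$q$-inductive** if its nodes can be ordered so that each has at most $q$ earlier neighbors, called its **parents**. For $k>q$, we write $\rho(q,k)$ for the infimum of $\rho_k(G)$ over $q$-inductive graphs $G$.*

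## 3. WORST CASE LIMITS ON ACCEPTANCE

This section establishes three limits.

(a) Cliques bound the acceptance ratio regardless of the number of clusters (Section 3.1).

(b) Inductive graphs with few spare clusters have a much smaller ratio (Section 3.2).

(c) For $q\ge2$ and no spare cluster, no positive fraction is guaranteed even if each request is satisfiable alone (Section 3.3).

The constructions in Section 4 do not depend on these proofs.

### 3.1 Cliques of Cannot-Link Constraints

PROPOSITION 3.1. *Suppose two components of $G$ are cliques, of sizes $a\le b$. Every proper coloring accepts at most a $1/b$ fraction of the $ab$ requests between them. Also, if any component of $G$ is a clique of size $b$, then $\rho_k(G)\le1/b$.*

**Proof:** A node outside a clique shares its color with at most one node of the clique. ■

### 3.2 Inductive Graphs with Few Spare Clusters

THEOREM 3.2. *For $q\ge1$ and $s\ge0$,*
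$$\rho(q,\,q+1+s)\le\frac{2s}{q(q+1)}.$$

**Proof:** Take nodes $1,\dots,n$, and join two nodes if they differ by at most $q$. This graph is $q$-inductive. For $1\le d\le q$, request every pair $\{i,\,i+q+1+d\}$ with weight $d$. The total weight is at least $(n-2q-1)\,q(q+1)/2$.

Fix a proper coloring with $q+1+s$ colors. Call a run of $q+1$ consecutive nodes a *window*. A window is a clique, so it misses exactly $s$ colors. Hence there are at most $sn$ pairs $(I,j)$ in which window $I$ misses color $j$.

Suppose a request of weight $d$ is accepted with color $j$. Each of the $q+d$ nodes between its ends is adjacent to one of the ends, so none has color $j$. These nodes contain $d$ windows. Charge the request to the $d$ resulting pairs $(I,j)$. A pair is charged at most once, because the ends of the request must be the nearest nodes of color $j$ on the two sides of $I$. The accepted weight is therefore at most $sn$. Let $n\to\infty$. ■

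### 3.3 Inductive Graphs with No Spare Cluster

When $s=0$, the requests above are unsatisfiable even one at a time. Screening out such requests does not help. The next construction uses the familiar OR gadget from reductions to 3-coloring [9].

THEOREM 3.3. *Let $q\ge2$, $k=q+1$ and $m\ge1$. There is a $q$-inductive graph with $m$ requests such that each is accepted by some proper $k$-coloring, but no proper $k$-coloring accepts two.*

**Proof:** First let $q=2$. Start with non-adjacent nodes $r$ and $y_1$. For $t=1,\dots,m$, add in order:

- $u_t$, with parent $y_t$;
- $a_t$, with parents $y_t$ and $u_t$;
- $b_t$, with parents $a_t$ and $r$;
- $y_{t+1}$, with parents $a_t$ and $b_t$.

The requests are the pairs $ru_t$. Assume that $r$ has color 1. If $u_t$ or $y_t$ has color 1, then $a_t$ and $b_t$ use colors 2 and 3, so $y_{t+1}$ has color 1. Thus accepting $ru_t$ gives color 1 to every later $y_{t'}$, which excludes every later request.

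To accept $ru_t$, color $(y_{t'},u_{t'},a_{t'},b_{t'})$ with $(3,2,1,2)$ for all $t'<t$. Then color $(y_t,u_t)$ with $(3,1)$ and finish greedily.

For $q>2$, put $q-2$ new nodes at the start of the ordering and join each of them to all other nodes. ■

## 4. GUARANTEES UNDER THE SUFFICIENT CONDITIONS

Our method keeps a list of possible clusters for each node. We track the probability that a request would be accepted if the nodes chose independently from their lists, ignoring the CL constraints. We then fix nodes one at a time, in such a way that none of these probabilities decreases on average.

### 4.1 Preliminary Definitions and Results

Give each node $u$ a non-empty finite list $L_u$ of colors, and let $\ell_u=|L_u|$. Call $u$ *open* if $\ell_u\ge2$ and *closed* otherwise. Let $p_u$ be the uniform distribution on $L_u$, regarded as a vector indexed by colors.

DEFINITION 4.1. *The lists form a **state** $L$ if*

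*(i) the color of a closed node is in the list of none of its neighbors, and*

*(ii) each open node $u$ has at most $\ell_u-1$ open neighbors.*

Any lists with $\ell_u\ge\deg u+1$ for all $u$ form a state. A state with no open node is a proper coloring.

For an open node $v$ and a color $i\in L_v$, the *step* $(v,i)$ replaces $L_v$ by $\{i\}$ and deletes $i$ from the lists of the neighbors of $v$. By (i), every neighbor whose list contains $i$ is open.

LEMMA 4.1. *A step turns a state into a state.*

**Proof:** A neighbor that loses $i$ also loses the open neighbor $v$, so (ii) is preserved. Condition (i) holds for $v$ and for the previously closed nodes. Suppose a neighbor $x$ becomes closed. Then $\ell_x$ was 2, so $v$ was its only open neighbor. The remaining color of $x$ differs from $i$. By (i), it also differs from the colors of the other neighbors of $x$. ■

DEFINITION 4.2. *A **pattern** is an assignment $\sigma$ of colors to an independent set $S$, such that any two nodes of $S$ with a common neighbor receive the same color. Its **value** in a state $L$ is*
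$$\varphi_\sigma(L)=\prod_{u\in S}p_u(\sigma(u)).$$

In particular, giving one color to both ends of a request is a pattern.

Fix a state $L$. For a color $j$, let $V_j$ be the set of open nodes whose lists contain $j$. Let $B_j$ be the symmetric matrix indexed by $V_j$ that has diagonal entries $\ell_u-1$, entry $-1$ for each edge, and zeros elsewhere.

For a pattern $\sigma$ on $S$, an open node $u$ and a color $j\in L_u$, define the *score*
$$g_u(j)=\varphi_\sigma(L)\,\frac{\ell_u\,[\sigma(u)=j]-1}{\ell_u-1}\quad\text{if }u\in S,\qquad g_u(j)=0\quad\text{if }u\notin S. \tag{1}$$
Here $[\cdot]$ is 1 if the statement holds and 0 otherwise. Let $g(j)$ denote the vector $(g_u(j))_{u\in V_j}$.

LEMMA 4.2. *The following hold for every state $L$ and pattern $\sigma$.*

*(a) For each open node $u$, $\sum_{j\in L_u}g_u(j)=0$.*

*(b) If the step $(v,i)$ produces the state $L'$, then*
$$\varphi_\sigma(L')-\varphi_\sigma(L)\ \ge\ \big(B_i\,g(i)\big)_v=(\ell_v-1)\,g_v(i)-\sum_{u\in N(v)\cap V_i}g_u(i).$$

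**Proof:** If $\varphi_\sigma(L)=0$, all scores vanish and both parts are immediate. So assume that $\sigma(u)\in L_u$ for all $u\in S$.

**Part (a):** For $u\in S$, the numerators in (1) sum to $\ell_u-\ell_u=0$.

**Part (b):** For $u\in S$, the step multiplies $p_u(\sigma(u))$ by $1+\varepsilon_u$, where
$$\varepsilon_u=\begin{cases}\ell_v[\sigma(v)=i]-1&\text{if }u=v,\\[3pt] -\dfrac{\ell_u[\sigma(u)=i]-1}{\ell_u-1}&\text{if }u\in N(v)\cap V_i,\\[6pt] 0&\text{otherwise.}\end{cases}$$
The right side of (b) equals $\varphi_\sigma(L)\sum_{u\in S}\varepsilon_u$. It therefore suffices to show that
$$\prod_{u\in S}(1+\varepsilon_u)\ge1+\sum_{u\in S}\varepsilon_u .$$
If $v\in S$, then $S$ contains no neighbor of $v$, and equality holds. If $v\notin S$, all nodes with $\varepsilon_u\neq0$ have the common neighbor $v$, so $\sigma$ gives them one color. If that color is $i$, every nonzero $\varepsilon_u$ equals $-1$. Otherwise every nonzero $\varepsilon_u$ is positive. The inequality holds in both cases. ■

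### 4.2 The Degree Condition

We now find one distribution on steps under which the bounds of Lemma 4.2(b) average to zero for all patterns at once.

LEMMA 4.3. *In every state $L$ with an open node, there is a probability distribution on steps such that $\mathbb E\,\varphi_\sigma(L')\ge\varphi_\sigma(L)$ for every pattern $\sigma$. It can be computed in polynomial time.*

**Proof:** We first find non-negative vectors $\lambda_j$ indexed by $V_j$, not all zero, and a single number $\kappa$, such that
$$B_j\lambda_j=\kappa\mathbf 1\quad\text{for every color }j. \tag{2}$$
By condition (ii), each node $u$ has degree at most $\ell_u-1$ in $G[V_j]$.

*Case 1: For some $j$, the graph $G[V_j]$ has a component in which every node $u$ has degree exactly $\ell_u-1$.* Let $\lambda_j$ be the indicator vector of this component, and let the other vectors be zero. Then (2) holds with $\kappa=0$.

*Case 2: There is no such component.* Write $B_j=D_j(I-Q_j)$, where $D_j$ is the diagonal part of $B_j$. The matrix $Q_j$ is non-negative, with row sums at most 1. Each component of $G[V_j]$ contains a node whose row sum is less than 1. Thus $Q_j$ describes a random walk that is eventually killed, and $\sum_{t\ge0}Q_j^t$ converges. It follows that $B_j^{-1}=\big(\sum_tQ_j^t\big)D_j^{-1}$ is non-negative. Take $\lambda_j=B_j^{-1}\mathbf 1$ and $\kappa=1$.

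Let $\Lambda$ be the sum of all entries of all the $\lambda_j$. Choose the step $(v,j)$ with probability $\lambda_j(v)/\Lambda$. Using Lemma 4.2, the symmetry of $B_j$, and (2), we obtain
$$\mathbb E\,\varphi_\sigma(L')-\varphi_\sigma(L)\ \ge\ \frac1\Lambda\sum_j\lambda_j^{\mathsf T}B_j\,g(j)\ =\ \frac\kappa\Lambda\sum_{u\text{ open}}\ \sum_{j\in L_u}g_u(j)\ =\ 0 .$$
The computation requires at most one linear system per color. ■

THEOREM 4.4. *Let $L$ be a state; for example, let $\ell_u\ge\deg u+1$ for all $u$. In expected polynomial time one can sample a proper coloring $c$, with $c(u)\in L_u$ for all $u$, such that every pattern $\sigma$ satisfies*
$$\Pr[c\text{ agrees with }\sigma]\ \ge\ \varphi_\sigma(L).$$
*In particular, every request $xy$ satisfies*
$$\Pr[c(x)=c(y)]\ \ge\ \langle p_x,p_y\rangle=\frac{|L_x\cap L_y|}{\ell_x\ell_y}. \tag{3}$$

**Proof:** Take random steps as in Lemma 4.3 until no node is open. There are at most $n$ steps, and none decreases the expected value of a pattern. In the final state, the value of $\sigma$ is 1 if $c$ agrees with $\sigma$ and 0 otherwise. To get (3), sum over the patterns that give $x$ and $y$ a common color. ■

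COROLLARY 4.5. *Let $G$ have maximum degree $\Delta$, and let $k>\Delta$. There is a random proper $k$-coloring that accepts each request $xy$ with probability at least*
$$\frac1{1+\max(\deg x,\deg y)}.$$
*Hence $\rho_k(G)\ge1/(\Delta+1)$, with equality if $G$ contains a clique on $\Delta+1$ nodes.*

**Proof:** Apply (3) with $L_u=[\deg u+1]$. A clique on $\Delta+1$ nodes is a component of $G$, so Proposition 3.1 gives the equality. ■

Proposition 3.1 also shows that the bound for individual requests is tight on every disjoint union of cliques.

Theorem 4.4 covers other kinds of feedback at the same time. With every list equal to $[\Delta+1]$, each independent set $S$ lands in one cluster with probability at least $(\Delta+1)^{1-|S|}$. If the nodes of $S$ are at pairwise distance at least 3, then every assignment on $S$ is a pattern. The values of these patterns sum to 1, so the colors on $S$ are exactly independent and uniform.

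The condition on common neighbors in Definition 4.2 cannot be dropped. Every 3-coloring of a 4-cycle gives some opposite pair the same color. Hence one opposite pair is separated with probability at most $1/2$, compared with $2/3$ under independent choices.

### 4.3 A Brooks-Type Improvement

As in Brooks's theorem, the bound improves once the clique on $\Delta+1$ nodes is excluded. We have not optimized the exponent below. What matters is that the gain does not depend on $n$.

THEOREM 4.6. *Let $\Delta\ge2$ and $k=\Delta+1$. If $G$ has maximum degree at most $\Delta$ and no clique on $k$ nodes, then*
$$\rho_k(G)\ \ge\ \frac1k+\frac1{k^{30}}.$$

For a random state with lists contained in $[k]$, define the *advantage* of a request $xy$ to be $\mathbb E\langle p_x,p_y\rangle-1/k$. The advantage is always at least $-1/k$. By (3), it suffices to construct a random state in which every request has advantage at least $k^{-30}$.

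To *seed* an independent set $P$, start with all lists equal to $[k]$. Then perform a step at each node of $P$, using independent uniformly random colors. The result is a state by Lemma 4.1.

LEMMA 4.7. *After $P$ is seeded, every request $xy$ has advantage at least 0. The advantage is at least $k^{-2}$ if $x$ and $y$ have a common neighbor in $P$.*

**Proof:** If $x\in P$, its color is uniform and independent of $p_y$, so the advantage is 0. The same holds if $y\in P$. In neither case can a common neighbor lie in $P$.

Otherwise, condition on the colors of the common neighbors in $P$, and let $T$ be the set of these colors. The vectors $p_x$ and $p_y$ are now independent. By symmetry, the mean of each is the uniform distribution on $[k]\setminus T$. So the conditional mean of $\langle p_x,p_y\rangle$ is $1/(k-|T|)$, which gives both claims. ■

Call an open node $u$ *loose* if it has at most $\ell_u-2$ open neighbors. Deleting one color each from any set of loose nodes leaves a state. Indeed, (ii) is preserved, and a loose node that becomes closed has only closed neighbors, whose colors were not in its list.

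If $\deg u<\Delta$, let $A_u=\emptyset$. If $\deg u=\Delta$, let $A_u$ consist of two non-adjacent neighbors of $u$. These exist because there is no clique on $k$ nodes. Counting the colors that $u$ loses gives the following fact.

$(*)$ *If $u\notin P$, $A_u\subseteq P$, and seeding $P$ gives all nodes of $A_u$ the same color, then $u$ is loose.*

**Proof of Theorem 4.6:** We construct three random states, for requests whose ends are at different distances in $G$, and then mix them.

**Part (a): distance 2.** Fix a proper $k$-coloring, and seed one of its $k$ classes chosen uniformly at random. By Lemma 4.7, all advantages are non-negative. Requests at distance 2 have advantage at least $k^{-3}$.

**Part (b): distance at least 4.** This case includes nodes in different components. Sample a coloring by Theorem 4.4 with all lists equal to $[k]$. Form $P$ by keeping each node of color 1 independently with probability $1/2$, and seed $P$. Finally, choose a uniformly random color $J\in[k]$ and delete it from the list of every loose node that has it.

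Let $\delta_u$ be the change in $p_u$ caused by the deletion, and let $e_J$ be the unit vector of color $J$. If $u$ loses $J$, then $\delta_u=(p_u-e_J)/(\ell_u-1)$. Otherwise $\delta_u=0$. Given the seeded state, $\delta_u$ has mean zero. The deletion therefore adds $\mathbb E\langle\delta_x,\delta_y\rangle$ to the advantage of $xy$. This inner product is zero unless both nodes lose $J$. If both do, then $\langle p_x,p_y\rangle\ge1/(\ell_x\ell_y)$, and so
$$\langle\delta_x,\delta_y\rangle=\frac{1-1/\ell_x-1/\ell_y+\langle p_x,p_y\rangle}{(\ell_x-1)(\ell_y-1)}\ \ge\ \frac1{\ell_x\ell_y}\ \ge\ k^{-2}.$$
In particular, all advantages are non-negative.

Now let $x$ and $y$ be at distance at least 4. Then $A_x$ and $A_y$ are disjoint, and their union is independent. Consider the following events, each conditioned on the preceding ones.

- $A_x\cup A_y\subseteq P$ and $x,y\notin P$. By Theorem 4.4, the probability is at least $k^{-4}2^{-6}$.
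- No neighbor of $x$ or $y$ is seeded with $J$. The probability is at least $(1-1/k)^{2(k-1)}\ge e^{-2}$.
- Each of $A_x$ and $A_y$ is seeded with a single color. The probability is at least $k^{-2}$.

When all three occur, both nodes lose $J$ by $(*)$. Since $k\ge3$, the advantage is at least $k^{-8}/(64e^2)\ge k^{-14}$.

**Part (c): distance 3.** A ball of radius 7 has at most $k^7$ nodes. We can therefore greedily partition $V$ into $k^7$ possibly empty classes, with nodes of the same class at distance at least 8. Choose a class $U$ uniformly at random.

Let $Z_u$ be the set of nodes at distance exactly 3 from $u$, and discard from $U$ the nodes with $Z_u=\emptyset$. For each $u\in U$, choose $y_u\in Z_u$ uniformly at random. The set
$$P=\bigcup_{u\in U}\big(A_u\cup\{y_u\}\big)$$
is independent and disjoint from $U$. Seed it, and let $i_u$ be the color of $y_u$. If all nodes of $A_u$ have the same color and $i_u\in L_u$, delete from $L_u$ one color other than $i_u$. This is allowed by $(*)$.

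Fix $U$ and a request at distance 3. If neither end is in $U$, its advantage is non-negative by Lemma 4.7. Otherwise the request is $uz$, with $u\in U$, $z\in Z_u$ and $z\notin U$. No node of $P$ other than $y_u$ can be equal or adjacent to $z$. Hence
$$p_z=\tfrac1k\mathbf 1+\mu(y_u,z)\big(e_{i_u}-\tfrac1k\mathbf 1\big),$$
where $\mu(y,z)$ is $1$ if $y=z$, is $-1/\Delta$ if $y$ and $z$ are adjacent, and is $0$ otherwise. It follows that
$$\langle p_u,p_z\rangle-\tfrac1k=\mu(y_u,z)\big(p_u(i_u)-\tfrac1k\big).$$

We bound the two factors. The neighbors of $u$ in $P$ are exactly the nodes of $A_u$, so $p_u(i_u)$ has mean $1/k$ before the deletion. The deletion occurs with probability at least $k^{-2}$, and it raises $p_u(i_u)$ by at least $k^{-2}$. Given $y_u$, the second factor thus has mean at least $k^{-4}$, and this mean is the same for every choice of $y_u$.

For the first factor, note that $z$ has a neighbor at distance 2 from $u$. So $z$ has at most $\Delta-1$ neighbors in $Z_u$, and $\sum_{y\in Z_u}\mu(y,z)\ge1/\Delta$. Since $|Z_u|\le k^3$, the first factor has mean at least $k^{-4}$.

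A given end of the request lies in $U$ with probability $k^{-7}$. Every request at distance 3 therefore has advantage at least $k^{-15}$.

**Mixing.** Use (c) with probability $k^{-15}$. Otherwise use (a) or (b) with equal probability, so that each is used with probability at least $1/k$. A request at distance 3 then has advantage at least $k^{-30}$. Any other request gains at least $k^{-15}$ from (a) and (b), and loses at most $k^{-16}$ from (c). All advantages are at least $k^{-30}$. ■

### 4.4 The Inductiveness Condition

For inductive graphs we reserve the spare clusters for requests. We fill them with random independent sets, chosen as in Alon's covering argument [1].

THEOREM 4.8. *Let $q\ge1$, $s\ge0$ and $t=\min(s,q+1)$. Then*
$$\frac{t}{e^2(q+1)^2}\ \le\ \rho(q,\,q+1+s)\ \le\ \frac{4t}{(q+1)^2}.$$

**Proof:** If $t=s$, the upper bound follows from Theorem 3.2, because $q+1\le2q$. If $t=q+1$, it follows from Proposition 3.1 with a clique on $q+1$ nodes.

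For the lower bound, give each node an independent uniform label from $[q+1]$. A node with label $j\le t$ takes the spare color $q+1+j$ if none of its parents has label $j$. Color the remaining nodes greedily from $[q+1]$, in the inductive order. The coloring is proper.

The ends of a request have at most $2q$ parents in total, and neither end is a parent of the other. For each $j\le t$, both ends therefore take color $q+1+j$ with probability at least
$$\frac1{(q+1)^2}\Big(\frac q{q+1}\Big)^{2q}\ \ge\ \frac1{e^2(q+1)^2}.$$
These $t$ events are disjoint. ■

Thus a $q$-inductive graph can need $\Omega(q)$ spare clusters before a fraction of order $1/q$ is guaranteed. A graph of maximum degree $q$ needs none.

## 5. FROM GUARANTEE TO ALGORITHM: ACCEPTING FEEDBACK GREEDILY

The sampler of Theorem 4.4 never looks at the requests. When the requests are known, neither randomness nor linear systems are needed. The algorithm in Figure 1 applies the method of conditional expectations, with a selection rule that resembles the greedy rule for weighted independent sets [10].

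> **Input:** A constraint graph $G$ and requests with weights $w_{xy}\ge0$.
> **Output:** A feasible clustering.
>
> 1. Set $L_u=[\deg u+1]$ for every node $u$.
> 2. **while** some node is open **do**
>
>    (a) For each open $u$ and each $j\in L_u$, let $h_u(j)=\sum_y w_{uy}\,p_y(j)$. Let $\bar h_u$ be the average of $h_u$ over $L_u$.
>
>    (b) Choose an open node $v$ and a color $i\in L_v$ that maximize $\big(h_v(i)-\bar h_v\big)/(\ell_v-1)$.
>
>    (c) Perform the step $(v,i)$.
> 3. Assign each node to the cluster left in its list.

**Figure 1: Greedy Acceptance of Must-Link Feedback**

THEOREM 5.1. *Let $G$ have maximum degree $\Delta\ge1$, and let there be $m$ requests. The algorithm in Figure 1 returns a feasible clustering with at most $\Delta+1$ clusters that accepts weight at least*
$$\sum_{xy}\frac{w_{xy}}{1+\max(\deg x,\deg y)}.$$
*It can be implemented with $O\big((n+m)\,\Delta\,(\Delta+\log n)\big)$ arithmetic operations.*

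**Proof:** Let $\Phi=\sum_{xy}w_{xy}\langle p_x,p_y\rangle$. Initially $\Phi$ equals the stated bound, and at the end it equals the accepted weight. We show that it never decreases.

The function $\Phi$ is a non-negative combination of pattern values, with one pattern for each request and color. The same combination of the scores (1) is
$$g_u(j)=\frac{h_u(j)-\bar h_u}{\ell_u-1}.$$
Both parts of Lemma 4.2 carry over to this combination. Let $g^*=g_v(i)$ be the maximum found in Step 2(b). By Lemma 4.2(a), $g^*\ge0$. The node $v$ has at most $\ell_v-1$ neighbors $u$ in $V_i$, and each has $g_u(i)\le g^*$. By Lemma 4.2(b), the step changes $\Phi$ by at least $(\ell_v-1)g^*-(\ell_v-1)g^*=0$.

For the running time, keep the open nodes in a heap keyed by their largest score. Each list changes at most $\Delta$ times. A change to $L_y$ affects only the scores of $y$ and of the nodes that share a request with $y$. Each affected node is updated in $O(\Delta+\log n)$ operations. ■

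The proof of the acceptance guarantee works from any initial state. For example, $L_u$ may consist of the $\deg u+1$ clusters whose centroids are nearest to $u$. Every node then goes to one of these clusters, and the accepted weight is at least $\sum_{xy}w_{xy}|L_x\cap L_y|/(\ell_x\ell_y)$.

The algorithm can also prepare for feedback that has not yet arrived.

COROLLARY 5.2. *Let $G$ have maximum degree $\Delta\ge1$. In polynomial time one can compute at most $\lceil2(\Delta+1)\ln n\rceil$ feasible $(\Delta+1)$-clusterings such that every possible request is accepted by one of them.*

**Proof:** Run the algorithm repeatedly, with unit weight on each request that no earlier run accepted. After $r$ runs, fewer than $n^2e^{-r/(\Delta+1)}$ requests remain. ■

## 6. CONCLUSION AND FUTURE WORK

The two sufficient conditions of [5] both make feasibility easy, but they leave different amounts of room for must-link feedback. Under the degree condition, a feasible clustering can always accept as much weight as a random assignment that ignores the cannot-link constraints. Under the inductiveness condition, the worst case fraction starts at zero. It grows in proportion to the number of spare clusters, up to constant factors, until that number is of order $q$.

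Our guarantees are relative to a fixed constraint graph. If accepted requests are made permanent and contracted, the new graph may satisfy neither condition. We do not treat a user who then continues adaptively, and we do not bound the number of points moved. Other open questions are the exact constant in Theorem 4.8 and the true size of the gain in Theorem 4.6. By Proposition 3.1, applied to cliques on $k-1$ nodes, that gain is at most $1/(k(k-1))$.
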